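# Nonlinear Causal Reductions Invent Clusters: A Phase Transition in the Number of Episodes per Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

What does nonlinear Targeted Causal Reduction (nTCR) learn from unlimited data when each intervention is run only $N$ times? Its identifiability theory uses exact interventional moments, whereas training takes these moments from a batch. We answer the question for the Gaussian-noise models on which the method was validated, allowing arbitrary nonlinear mechanisms and any square-integrable cause. For no $N\ge4$ is the exact reduction a stationary point of the expected training loss. As $N\to\infty$, it is recovered if and only if $Nh\to\infty$, where $h$ is the variance of the interventions. When $Nh\to\lambda<\infty$, we characterize the limiting optimal causes by an explicit cubic equation. For small $\lambda$ the learned cause is uncorrelated with the true one. For intermediate $\lambda$ it splits into two separated clusters, although the true cause is Gaussian. For large $\lambda$ it is smooth, with error of order $\lambda^{-1/3}$. Normality regularization removes the clusters but does not move the recovery threshold. A loss based on pairs of episodes removes the threshold.

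## 1 Introduction

Targeted Causal Reduction [1] explains a scalar outcome of a complex simulation through a learned high-level cause. Kekić et al. [2] extend it to nonlinear causes and use it to explain reinforcement learning policies. For a class of nonlinear models they prove that an exact reduction exists and is unique. This supports reading the shape of a learned cause as a property of the system.

Their training data have two sizes: the number of distinct interventions, and the number $N$ of episodes under each one. The first is $10^5$ or $10^7$, while the second is $100$ or $1024$. One of their ablations also contains a surprise. Under weak interventions, the unregularized method returns a cause with several peaks on a model whose exact cause is Gaussian [2, App. F.1]. They attribute this to overfitting by a flexible function class. This leads us to ask: *"With infinitely many interventions but only $N$ episodes for each, which explanation does the loss prefer?"*

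We find that the loss can prefer spurious clusters even with unlimited data. It rewards causes whose sample covariance fluctuates little, and such causes have low kurtosis. In the critical regime, the reward is linear in the distance from the true cause, while the price in interventional consistency is quartic.

We prove (i) a necessary and sufficient condition for recovery, with or without normality regularization, (ii) a characterization of the optimal causes at the threshold, with their phase diagram, (iii) bounds on what the regularizer achieves there, and (iv) a recovery guarantee for a modified loss that needs two episodes per intervention.

## 2 Background

**Notation.** The expectation $\mathbb E$ averages over both the intervention $\mathbf i$ and the noise. A subscript $\mathbf i$ denotes conditioning on the intervention. The standard normal density and distribution function are $\phi$ and $\Phi$. A batch of values is written $\mathbf Z=(Z_1,\dots,Z_N)$, and $|\cdot|$ is the Euclidean norm. The model parameters $d$ and $\sigma$ are fixed, and constants may depend on them.

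### 2.1 Low-level Models with an Exact Reduction

We use the models of [2, Prop. 4.2], with the noise and intervention prior of that paper's synthetic experiments. The candidate causes $\mathbf X\in\mathbb R^d$ obey acyclic structural equations

$$\mathbf X:=\mathbf f(\mathbf X)+\mathbf U+\mathbf i,\qquad \mathbf U\sim\mathcal N(0,I_d),\qquad \mathbf i\sim\mathcal N(0,hI_d),$$

where $\mathbf f$ is measurable, $h>0$, and $\mathbf U$ and $\mathbf i$ are independent. The target is a nonzero linear function of the innovation $\boldsymbol\xi=\mathbf X-\mathbf f(\mathbf X)=\mathbf U+\mathbf i$, plus independent Gaussian noise. After rotating $\boldsymbol\xi$ and rescaling the target,

$$Y=V+\sigma W,\qquad V=\xi_1,\qquad W\sim\mathcal N(0,1),\qquad \sigma>0.$$

We write $\nu=1/(1+\sigma^2)$ for the share of the target's variance that $V$ explains under a fixed intervention.

The map $\mathbf X\mapsto\boldsymbol\xi$ is bijective. Every candidate cause can therefore be written $Z=g(\boldsymbol\xi)$, and we allow every nonconstant $g$ with $\mathbb EZ^2<\infty$. The exact cause is $g_*(\boldsymbol\xi)=V$. Up to a constant factor, the identification error of [2, App. E.1] is

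$$\varepsilon(g)=\sqrt{1-\rho^2},\qquad \rho=\operatorname{Corr}(Z,V).$$

### 2.2 Nonlinear Targeted Causal Reduction

A high-level model consists of an intervention map $\omega$ and parameters $\alpha,\beta\in\mathbb R$ and $r,s>0$. It asserts that under each intervention,

$$e_0=\frac{Y-\alpha Z-\beta}{r},\qquad e_1=\frac{Z-\omega(\mathbf i)}{s}$$

are independent standard normal variables. Let $P_{\mathcal H}^{\mathbf i}$ be the resulting law of $(Z,Y)$, and let $\mu_{\mathbf i},\Sigma_{\mathbf i}$ be the actual mean and covariance of this pair. The consistency loss and the normality regularizer of [2] are

$$\mathcal L_{\rm cons}=\mathbb E\,\mathrm{KL}\big(\mathcal N(\mu_{\mathbf i},\Sigma_{\mathbf i})\,\|\,P_{\mathcal H}^{\mathbf i}\big),\qquad \mathcal L_{\rm norm}=\mathbb E\int|F_{\mathbf i}(x)-\Phi(x)|\,dx.$$

Here $F_{\mathbf i}$ is the distribution function of $Z$ given $\mathbf i$, after standardization. Both losses vanish at the exact reduction.

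## 3 From Interventional Distributions to Batches of Episodes

Training draws an intervention, simulates a batch under it, and evaluates the loss on that batch [1, Alg. 1; 2, App. E]. We formalize this by substituting the empirical mean $\hat\mu$ and covariance $\hat\Sigma$ of $N\ge4$ conditionally independent episodes. With infinitely many interventions, the training loss is

$$\mathcal L_N=\mathbb E\,\mathrm{KL}\big(\mathcal N(\hat\mu,\hat\Sigma)\,\|\,P_{\mathcal H}^{\mathbf i}\big)\in[0,\infty].$$

We use the divisor $N$ in $\hat\Sigma$. The divisor $N-1$ gives the same limits (App. B.1).

From now on, $\mathcal L_N(g)$ and $\mathcal L_{\rm cons}(g)$ denote the minima over the high-level model. They are invariant under affine changes of $Z$, so we normalize $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $\rho\ge0$ unless stated otherwise. Put

$$\bar\Sigma=\mathbb E\Sigma_{\mathbf i}=\begin{pmatrix}\bar s^2&\bar c\\ \bar c&1+\sigma^2\end{pmatrix},\qquad \bar r^2=\min_{\alpha,\beta}\mathbb E(Y-\alpha Z-\beta)^2.$$

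The standardized target and the standardized residual of the cause are

$$S=\sqrt\nu\,(Y-i_1),\qquad T=\frac{Z-\mathbb E_{\mathbf i}Z-\sqrt\nu\,\bar c\,S}{\sqrt{\bar s^2-\nu\bar c^2}}.$$

Thus $S$ is standard normal given $\mathbf i$, and $\mathbb E_{\mathbf i}T=0$, $\mathbb ET^2=1$, $\mathbb E[TS]=0$. Let $M$ be the orthogonal projection of $\mathbb R^N$ onto the complement of $\operatorname{span}(\mathbf 1,\mathbf S)$, and define

$$\Delta=\log\frac{\bar s^2\bar r^2}{\det\bar\Sigma},\qquad A=\frac{|M\mathbf T|^2}{N},\qquad B=-\mathbb E\log A,\qquad J(\varepsilon)=\frac{\varepsilon^4}{\sigma^2+\varepsilon^2}.$$

**Proposition 3.1 (Decomposition).** *With $B_*=-\mathbb E\log(\chi^2_{N-2}/N)$,*

$$2\big(\mathcal L_N(g)-\mathcal L_N(g_*)\big)=\Delta+B-B_*,\qquad 2\mathcal L_{\rm cons}(g)\ge\Delta\ge\log\big(1+hJ(\varepsilon)\big).$$

See App. B.1 for the proof. The population loss thus identifies the cause for every $h>0$, and any failure must come from $B-B_*$. This term vanishes when $g$ is affine, so it is invisible for linear reductions of linear Gaussian models.

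## 4 What nTCR Learns from Finite Batches

### 4.1 The Recovery Threshold

No fixed batch size is sufficient.

**Proposition 4.1 (Inconsistency).** *For all $N\ge4$ and $h>0$, the loss $\mathcal L_N$ has a strictly negative derivative at $g_*$ in the direction of some smooth, compactly supported function of $V$. Every minimizing sequence of $\mathcal L_N$ has $\liminf\varepsilon>0$.*

See App. B.2 for the proof.

Now let $N\to\infty$, with $h$ depending on $N$. Fix a regularization weight $\eta\ge0$. We call $(g_N)$ *near-optimal* if $\mathcal L_N(g_N)+\eta\mathcal L_{\rm norm}(g_N)$ is within $o(1/N)$ of its infimum.

**Theorem 4.2 (Threshold).**

*(a) If $\mathcal L_N(g)\le\mathcal L_N(g_*)+\delta$, then*

$$1+hJ(\varepsilon(g))\le e^{2\delta}\,\frac{N-1}{N-3}.$$

*(b) For every fixed $\eta\ge0$, a near-optimal sequence satisfies $\varepsilon(g_N)\to0$ if and only if $Nh\to\infty$.*

See App. B.6 for the proof. Necessity rests on the next two subsections.

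### 4.2 Exact Solutions at the Threshold

Let $\mathcal C$ be the set of laws of $(V,Z)$ with $V\sim\mathcal N(0,1)$, $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $\rho=\mathbb E[VZ]\ge0$. Adjoin $Y=V+\sigma W$ with $W$ independent. Let $\operatorname{Kurt}(Z,Y)$ be Mardia's kurtosis [3], the fourth moment of the norm of the whitened pair. It equals $8$ for a Gaussian pair. On $\mathcal C$, define

$$\mathcal F_\lambda=2\lambda J(\varepsilon)+\operatorname{Kurt}(Z,Y)-8.$$

**Theorem 4.3 (Limiting objective).** *Let $\eta=0$ and $Nh\to\lambda\in[0,\infty)$. Then*

$$4N\Big(\inf_g\mathcal L_N(g)-\mathcal L_N(g_*)\Big)\longrightarrow\min_{\mathcal C}\mathcal F_\lambda<0.$$

*For a near-optimal sequence, every subsequential limit law of $(V,g_N(\boldsymbol\xi))$ is a minimizer of $\mathcal F_\lambda$, and the identification errors converge along that subsequence to its error.*

See App. B.3 for the proof. The candidate causes need not be continuous or have fourth moments.

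**Theorem 4.4 (Phase diagram).** *Every minimizer of $\mathcal F_\lambda$ has $\rho<1$ and takes the form*

$$Z=\nu\rho V+\sqrt{1-\nu\rho^2}\;Q,\qquad Q^3+(a+\nu V^2)\,Q=bV, \tag{4.1}$$

*for constants $a\in\mathbb R$ and $b\ge0$. If $b>0$, then $Q$ is the root with the sign of $V$. If $b=0$, then $Q^2=(-a-\nu V^2)_+$. There are thresholds*

$$\nu(1-\nu)\le\lambda_0\le\lambda_1<\lambda_2<\infty,$$

*depending only on $\sigma$, with the following properties.*

1. ***Undetermined sign.*** *For $\lambda<\lambda_1$, we have $b=0$. Any choice of signs for $Q$ that preserves $\mathbb EQ$ and $\mathbb E[QV]$ is also optimal. For $\lambda<\lambda_0$, every minimizer has $\rho=0$.*
2. ***Two clusters.*** *For $\lambda_1<\lambda<\lambda_2$, we have $a<0<b$. The cause is an odd function of $V$ with a jump at zero, and $|Z|$ is bounded away from zero.*
3. ***Smooth distortion.*** *For $\lambda>\lambda_2$, we have $a,b>0$, and the cause is an analytic function of $V$. As $\lambda\to\infty$,*

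$$\varepsilon\sim\Big(\sqrt{3/2}\;\sigma^2/\lambda\Big)^{1/3}.$$

See App. B.4 for the proof, which determines $\rho,a,b$ by a one-dimensional minimization. Equation (4.1) resembles Landau's equation of state for a magnet, with the true cause as the external field. The clusters appear when the corresponding quartic potential has two wells at $V=0$.

### 4.3 Effect of Normality Regularization

**Proposition 4.5 (Regularized causes).** *Let $\eta>0$ and $Nh\to\lambda\in[0,\infty)$. For every near-optimal sequence, $g_N(\boldsymbol\xi)$ converges in law to $\mathcal N(0,1)$, and, with $2/0=\infty$,*

$$0<\liminf\varepsilon(g_N)\le\limsup\varepsilon(g_N)\le\sqrt{2/\lambda}.$$

See App. B.5 for the proof. The regularizer improves the error from order $\lambda^{-1/3}$ to at most order $\lambda^{-1/2}$. The remaining error cannot be seen in a histogram of the cause.

### 4.4 A Loss for Pairs of Episodes

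The threshold is a property of the loss and can be removed with the cross-sample device of jackknife instrumental variables [4, 5]. Let

$$\mathbf m=(e_0,\ e_1,\ e_0^2-1,\ e_1^2-1,\ e_0e_1),$$

and let $\mathbf m'$ be its value on a second episode under the same intervention. When $\mathbb E|\mathbf m|^2<\infty$, set $\mathcal L_{\rm pair}=\mathbb E\langle\mathbf m,\mathbf m'\rangle$.

**Proposition 4.6 (Two episodes suffice).** *The loss $\mathcal L_{\rm pair}$ is nonnegative and has the same zeros as $\mathcal L_{\rm cons}$. If $\mathcal L_{\rm pair}\le1/100$, then $hJ(\varepsilon)\le3\mathcal L_{\rm pair}$.*

See App. B.7 for the proof.

## 5 Case Studies

### 5.1 An Explanation Through an Irrelevant Variable

Let $d\ge2$, $\eta=0$ and $Nh\to\lambda<\nu(1-\nu)$. Choose $c$ with $\mathbb E(c-\nu U_1^2)_+=1$, and put

$$g(\boldsymbol\xi)=\operatorname{sgn}(\xi_2)\,\operatorname{sgn}(\xi_2^2-2\log2)\,\sqrt{(c-\nu\xi_1^2)_+}\,.$$

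This function is odd, and $g(\mathbf U)$ is uncorrelated with every coordinate of $\mathbf U$. By App. B.4, the law of $(U_1,g(\mathbf U))$ minimizes $\mathcal F_\lambda$. Lemma B.3 then shows that $g$, up to a perturbation of size $N^{-2}$, is near-optimal.

The sign of this cause is set by $\xi_2$, which is independent of the target. Its law has three peaks, at $0$ and $\pm\sqrt c$. Its fitted causal coefficient tends to zero, although the model has an exact reduction with coefficient one.

### 5.2 The Ablation of Kekić et al.

The ablation in [2, App. F.1] reports that identification deteriorates as $h$ decreases. At the smallest $h$, the unregularized cause is multimodal and regularization helps most. Our results produce this pattern from finite batches alone.

The agreement is qualitative. We have run no experiments, and optimization error may also contribute to theirs. The mechanism can be tested, because it predicts that more episodes per intervention help where more interventions do not.

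## 6 Related Work

Exact transformations were introduced by Rubenstein et al. [6]. The identifiability results for linear and nonlinear TCR [1, 2] concern population losses. The difficulty conjectured in [2, App. D] comes from a prior without full support, whereas our prior has full support. Recent work on learning abstractions treats unsupervised discovery [7] and sufficient extensions of linear abstractions [8]. We know of no earlier analysis of the minimizers of the finite-batch nTCR loss.

Inconsistency with many small groups goes back to Neyman and Scott [9]. Bibaut et al. [5] and Schur et al. [10] study causal estimation from many small experiments. The pairing idea in Section 4.4 belongs to that literature.

Minibatch losses are known to have displaced minimizers [11]. Dai et al. [12] compute such a bias for Barlow Twins by the delta method. The closest precedent is Zhao et al. [13, Prop. 4], who show that a plug-in Gaussian regularizer favors misalignment and locate its minimizer along an extremal family. For a fixed regular cause, our kurtosis term is likewise a delta-method correction. Our contribution is to control it over all square-integrable causes and to solve the resulting global problem. The proof follows the usual pattern of $\Gamma$-convergence [14]. Kurtosis minimization is an established way to find existing clusters [15], and here it creates them.

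## 7 Discussion

An exact reduction can exist, be unique, and be stably identified by the population loss, while the training loss prefers a qualitatively different explanation. For the models studied here, the product of batch size and intervention variance decides whether this happens in the limit.

The analysis assumes Gaussian noise and a prior covariance proportional to the noise covariance. It concerns global near-optima over an unrestricted function class, and it gives the learner the exact normality regularizer. It does not show that the policy explanations in [2] are spurious. Those use a restricted additive class and were checked against separate evidence. We have not determined the exact error rate for fixed $h$, or for which $\sigma$ the thresholds $\lambda_0$ and $\lambda_1$ coincide.

## References

[1] A. Kekić, B. Schölkopf, M. Besserve. Targeted reduction of causal models. UAI, 2024. arXiv:2311.18639.

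[2] A. Kekić, J. Schneider, D. Büchler, B. Schölkopf, M. Besserve. Learning nonlinear causal reductions to explain reinforcement learning policies. arXiv:2507.14901, 2025.

[3] K. V. Mardia. Measures of multivariate skewness and kurtosis with applications. *Biometrika* 57, 1970.

[4] J. Angrist, G. Imbens, A. Krueger. Jackknife instrumental variables estimation. *J. Applied Econometrics* 14, 1999.

[5] A. Bibaut, N. Kallus, S. Ejdemyr, M. Zhao. Long-term causal inference with imperfect surrogates using many weak experiments, proxies, and cross-fold moments. arXiv:2311.04657, 2023.

[6] P. Rubenstein et al. Causal consistency of structural equation models. UAI, 2017.

[7] T. Saulus, S. Lacoste-Julien, D. Sridhar. Unsupervised causal abstractions discovery. arXiv:2606.19594, 2026.

[8] R. Massidda, D. Bacciu, S. Magliacane. Learning sufficient extensions of linear causal abstractions. arXiv:2611.37190, 2026.

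[9] J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.

[10] F. Schur, N. Pfister, P. Ding, S. Mukherjee, J. Peters. Many experiments, few repetitions, unpaired data, and sparse effects: Is causal inference possible? arXiv:2601.15254, 2026.

[11] M. Bellemare et al. The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.

[12] B. Dai, N. Li, D. Schuurmans. Spectral ghost in representation learning. arXiv:2601.20154, 2026.

[13] R. Zhao, Y. Chen, J. Zhang, Z. Zou, T. Che. Shared Gaussianization: What Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299, 2026.

[14] A. Braides. *Γ-Convergence for Beginners.* Oxford University Press, 2002.

[15] D. Peña, F. Prieto. Cluster identification using projections. *JASA* 96, 2001.

[16] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

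# Appendix

## A Additional Background

By Mehler's formula [16, Ch. 4], conditioning on $\mathbf i$ preserves the orthogonality of the Hermite components of a function of $\boldsymbol\xi$. It multiplies the squared norm of the degree-$k$ component by $(h/(1+h))^k$. In particular, for square-integrable $F=F(\boldsymbol\xi,W)$,

$$\operatorname{Var}(\mathbb E_{\mathbf i}F)\le\frac h{1+h}\operatorname{Var}F. \tag{A.1}$$

Standard digamma estimates give $\mathbb E\log\chi_n^2\ge\log(n-1)$ and $\mathbb E\log\chi_n^2=\log n-1/n+O(n^{-2})$. Hence

$$B_*\le\log\frac N{N-3},\qquad NB_*\to3. \tag{A.2}$$

The Marcinkiewicz–Zygmund inequality implies $\|N^{-1/2}\sum_jF_j\|_p\le C_p\|F_1\|_p$ for centered i.i.d. variables and $p\ge2$. We write $\ell(x)=x-1-\log x\ge0$.

## B Proofs of Main Text Results

### B.1 Decomposition (Proposition 3.1)

Twice the batch divergence equals the batch mean of $e_0^2+e_1^2$, plus $\log(r^2s^2)-2-\log\det\hat\Sigma$. Taking expectations and minimizing over the high-level model gives, without normalizing $Z$,

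$$2\mathcal L_N(g)=\log(\bar s^2\bar r^2)-\mathbb E\log\det\hat\Sigma. \tag{B.1}$$

The same formula holds for $\mathcal L_{\rm cons}$ with $\Sigma_{\mathbf i}$ in place of $\hat\Sigma$. Concavity of $\log\det$ gives $2\mathcal L_{\rm cons}\ge\Delta$.

If $\hat v$ is the empirical variance of $\mathbf S$, then

$$\det\hat\Sigma=\frac{\hat v\,|M\mathbf Z|^2}{\nu N}=\hat v\,A\det\bar\Sigma.$$

The factor $\hat v$ does not depend on $g$. At $g_*$ we have $\Delta=0$ and $NA\sim\chi^2_{N-2}$. This proves the identity.

Now normalize $Z$. Since $\mathbb E[U_1\mid\boldsymbol\xi]=V/(1+h)$, we have $\bar c=\rho/\sqrt{1+h}$. Also $\bar r^2=\sigma^2+(1+h)\varepsilon^2$. Put $\rho_\perp^2=\sum_{k\ge2}\operatorname{Corr}(Z,\xi_k)^2$. Mehler's formula gives

$$\bar s^2=\frac{1+h\varepsilon^2}{1+h}-\vartheta\ \ge\ \frac1{1+h},\qquad 0\le\vartheta\le h\rho_\perp^2+h^2.$$

The quantity $e^\Delta=\bar r^2/(1+\sigma^2-\bar c^2/\bar s^2)$ is nondecreasing in $\vartheta$. Setting $\vartheta=0$ yields

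$$e^\Delta-1\ge\frac{h(1+h)\varepsilon^4}{\sigma^2(1+h\varepsilon^2)+(1+h)\varepsilon^2}\ge hJ(\varepsilon).\qquad\blacksquare$$

The denominator of $e^\Delta$ is at least $\sigma^2$. The same formulas therefore give, uniformly in $g$ for $h\le1$,

$$\Delta=hJ(\varepsilon)+O(h\rho_\perp^2+h^2). \tag{B.2}$$

**The divisor $N-1$.** With this divisor, (B.1) holds up to an additive constant, with $\bar r^2$ replaced by the minimum of $\mathbb ER^2-\mathbb E(\mathbb E_{\mathbf i}R)^2/(N+1)$ over $R=Y-\alpha Z-\beta$. This minimum lies in $[\sigma^2,\bar r^2]$. By (A.1), its logarithm differs from $\log\bar r^2$ by at most $\min(h,1)/N$. Among the results of Section 4, only the constant in Theorem 4.2(a) changes.

### B.2 Inconsistency (Proposition 4.1)

Take $f\in C_c^\infty(\mathbb R)$ and the unnormalized cause $Z^{(t)}=V+tf(V)$. For small $|t|$, its batch values are independent given $(\mathbf i,\mathbf Y)$, with uniformly bounded densities.

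Condition also on the two values with the largest and smallest $Y_j$. If $|M\mathbf Z^{(t)}|\le x$, each other value lies within $2x$ of their linear interpolation in $Y_j$. Hence

$$\mathbb P(|M\mathbf Z^{(t)}|\le x)\le(Cx)^{N-2},$$

and $|M\mathbf Z^{(t)}|^{-1}$ is bounded in $L^{3/2}$. The difference quotients of $\log|M\mathbf Z^{(t)}|$ at zero are at most $C(|M\mathbf Z^{(t)}|^{-1}+|M\mathbf V|^{-1})$ in absolute value, so they are uniformly integrable. Since $\bar r^2=\sigma^2+O(t^2)$, (B.1) shows that the derivative of $\mathcal L_N$ at $t=0$ is

$$D(f)=\mathbb E[U_1f(V)]-\mathbb E\frac{\langle M\mathbf V,f(\mathbf V)\rangle}{|M\mathbf V|^2}.$$

By Hölder's inequality, this formula is continuous in $f$ for the $L^3$ norm under the law of $V$. We evaluate it at $f(v)=v^3$.

The ratio is the coefficient of $\mathbf V$ in the least-squares regression of $f(\mathbf V)$ on $(\mathbf 1,\mathbf V,\mathbf Y)$. It equals $\hat\beta_V-\hat\beta_W/\sigma$, where the coefficients come from regression on $(\mathbf 1,\mathbf V,\mathbf W)$. By the symmetry $\mathbf W\mapsto-\mathbf W$, its mean is $\mathbb E\hat\beta_V$.

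Let $P$ project onto the complement of $\operatorname{span}(\mathbf 1,\mathbf W)$, and put $n=N-2$. Given $\mathbf W$, the vectors $\mathbf x=P\mathbf V$ and $\mathbf y=\mathbf V-\mathbf x$ are independent centered Gaussians, with $\mathbb Ey_j^2=h+1-P_{jj}$. The length and direction of $\mathbf x$ are independent, so

$$\mathbb E\Big[\frac{x_j^2}{|\mathbf x|^2}\,\Big|\,\mathbf W\Big]=\frac{P_{jj}}n,\qquad \mathbb E\Big[\frac{x_j^4}{|\mathbf x|^2}\,\Big|\,\mathbf W\Big]=\frac{3P_{jj}^2}{n+2}.$$

Expand $\hat\beta_V=\sum_jx_j(x_j+y_j)^3/|\mathbf x|^2$ and use $\mathbb E[U_1V^3]=3(1+h)$. The result is

$$D(v^3)=\frac6{n(n+2)}\,\mathbb E\sum_jP_{jj}^2>0.$$

By density and linearity, some $f\in C_c^\infty$ has $D(f)<0$.

Finally, suppose $\varepsilon(g_k)\to0$. Then $T$ converges in $L^2$, and $A$ in $L^1$, to its value at $g_*$. Apply Fatou's lemma to $B=\mathbb E\ell(A)+1-\mathbb EA$. This gives $\liminf\mathcal L_N(g_k)\ge\mathcal L_N(g_*)>\inf\mathcal L_N$, so $(g_k)$ is not minimizing. $\blacksquare$

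### B.3 Limiting Objective (Theorem 4.3)

We first prove a lower bound that is uniform over all laws with a second moment. Let $[x]_K$ denote $x$ clipped to $[-K,K]$.

**Lemma B.1.** *Let $(T,S)$ be any pair with $\mathbb ET^2=1$ and $S\sim\mathcal N(0,1)$. Form $A$ from $N$ independent copies. For every $K\ge1$,*

$$-N\,\mathbb E\log A\ge\tfrac12\operatorname{Var}[T^2]_K+\operatorname{Var}[T]_K+\operatorname{Var}[TS]_K+(K-1)\,\mathbb E(T^2-K)_+-\frac{C_K}{\sqrt N},$$

*where $C_K$ depends only on $K$.*

*Proof.* Let $F_0,F_1,F_2$ be the centered versions of $[T^2]_K,[T]_K,[TS]_K$. In this proof, bars denote batch means. Put $\Gamma=e^{-\bar F_0}$, $\mathbf x=\bar F_1\mathbf 1+\bar F_2\mathbf S$ and $\Pi=I-M$. Since $\mathbf x$ lies in the range of $\Pi$,

$$-\log A\ge1+\log\Gamma-\Gamma A,\qquad \Gamma|\Pi\mathbf T|^2\ge2\langle\mathbf x,\mathbf T\rangle-|\mathbf x|^2/\Gamma.$$

Using $NA=|\mathbf T|^2-|\Pi\mathbf T|^2$ and $\mathbb E\log\Gamma=0$, we obtain

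$$-N\,\mathbb E\log A\ge N-\mathbb E\big[\Gamma|\mathbf T|^2\big]+2\,\mathbb E\langle\mathbf x,\mathbf T\rangle-\mathbb E\big[|\mathbf x|^2/\Gamma\big]. \tag{B.3}$$

We estimate the three expectations. First, $F_0$ is bounded, so independence gives

$$\mathbb E\big[\Gamma|\mathbf T|^2\big]=N\,\mathbb E[T^2e^{-F_0/N}]\,(\mathbb Ee^{-F_0/N})^{N-1}=N-\mathbb E[T^2F_0]+\tfrac12\mathbb EF_0^2+O_K(N^{-1}).$$

On $\{T^2>K\}$ we have $F_0\ge K-1$. Therefore $\mathbb E[T^2F_0]\ge\mathbb EF_0^2+(K-1)\mathbb E(T^2-K)_+$.

Second, both $[x]_K$ and $x-[x]_K$ are nondecreasing in $x$, so

$$\mathbb E\langle\mathbf x,\mathbf T\rangle=\mathbb E[TF_1]+\mathbb E[TSF_2]\ge\mathbb EF_1^2+\mathbb EF_2^2.$$

Third,

$$|\mathbf x|^2=N\bar F_1^2+N\bar F_2^2+2N\bar F_1\bar F_2\bar S+N\bar F_2^2(\overline{S^2}-1).$$

Each centered batch mean is $O_K(N^{-1/2})$ in every $L^p$, and $|\Gamma^{-1}-1|\le C_K|\bar F_0|$. Hölder's inequality gives $\mathbb E[|\mathbf x|^2/\Gamma]=\mathbb EF_1^2+\mathbb EF_2^2+O_K(N^{-1/2})$. Substitution in (B.3) finishes the proof. $\blacksquare$

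For the rest of this subsection, assume $Nh\to\lambda<\infty$ and write

$$\mathcal E_N(g)=4N\big(\mathcal L_N(g)-\mathcal L_N(g_*)\big)=2N\Delta+2NB-2NB_*.$$

For a law in $\mathcal C$, the variables $T=(Z-\nu\rho Y)/\sqrt{1-\nu\rho^2}$ and $S=\sqrt\nu\,Y$ whiten $(Z,Y)$. Hence

$$\tfrac12\operatorname{Var}T^2+\operatorname{Var}T+\operatorname{Var}(TS)=3+\tfrac12\big(\operatorname{Kurt}(Z,Y)-8\big). \tag{B.4}$$

**Lemma B.2 (Lower limit).** *Suppose $\mathcal E_N(g_N)$ is bounded above. Then the variables $g_N(\boldsymbol\xi)^2$ are uniformly integrable. If $(V,g_N(\boldsymbol\xi))$ converges in law to $P$ along a subsequence, then $P\in\mathcal C$, the errors converge to its error, and $\liminf\mathcal E_N(g_N)\ge\mathcal F_\lambda(P)$ along that subsequence.*

*Proof.* By (A.2) and $\Delta\ge0$, we have $NB\le C$. Put $m=\mathbb E_{\mathbf i}T^2$, which is positive with mean one, and $\tilde T=T/\sqrt m$. Then

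$$B=\mathbb E\ell(m)+\mathbb E[-\log(A/m)].$$

Both terms are nonnegative, the second by Jensen's inequality given $\mathbf i$. Thus $m\to1$ in probability, and in $L^1$ by Scheffé's lemma. It follows that $\|\tilde T-T\|_2\to0$.

Let $T^\circ=(Z-\nu\rho Y)/\sqrt{1-\nu\rho^2}$, with $Z=g_N(\boldsymbol\xi)$ and its correlation $\rho$. By (A.1), $\|\mathbb E_{\mathbf i}Z\|_2^2\le h$. Also $\bar s\to1$ and $\bar c-\rho\to0$. Hence $\|\tilde T-T^\circ\|_2\to0$.

Apply Lemma B.1 to $(\tilde T,S)$ given $\mathbf i$, and average over $\mathbf i$. For $K>1$ this gives $\limsup\mathbb E(\tilde T^2-K)_+\le C/(K-1)$. So $\tilde T^2$, $(T^\circ)^2$ and $Z^2$ are uniformly integrable. This proves that $P\in\mathcal C$ and that the errors converge.

For bounded continuous $F$, the difference $F(\tilde T,S)-F(T^\circ,\sqrt\nu Y)$ tends to zero in $L^2$. The second term is a function of $(\boldsymbol\xi,W)$. By (A.1), $\mathbb E\operatorname{Var}_{\mathbf i}F(\tilde T,S)$ therefore tends to the variance of $F(T,S)$ under $P$.

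Use this for the three variances in Lemma B.1, and then let $K\to\infty$. We find that $\liminf NB$ is at least (B.4). Proposition 3.1 gives $\liminf N\Delta\ge\lambda J(\varepsilon)$, and (A.2) completes the proof. $\blacksquare$

**Lemma B.3 (Attainment).** *Let $g_N:\mathbb R^d\to\mathbb R$ be odd. Suppose that $g_N(\mathbf U)$ is bounded in every $L^p$ with $p<\infty$, that $\mathbb E[g_N(\mathbf U)U_k]=0$ for $k\ge2$, and that $(U_1,g_N(\mathbf U))$ converges in law to $P\in\mathcal C$. Then there are $\delta_N\in(0,N^{-2})$ with $\mathcal E_N(g_N+\delta_Ng_*)\to\mathcal F_\lambda(P)$.*

*Proof.* We choose $\delta_N$ at the end. All earlier estimates are uniform in this choice and hold for large $N$.

The likelihood ratio of $\boldsymbol\xi$ with respect to $\mathbf U$ tends to one in $L^2$. The moment bounds and the convergence therefore carry over to $\boldsymbol\xi$, and $\rho_\perp\to0$. By (B.2), $N\Delta\to\lambda J(\varepsilon)$. Moreover, $(T,S)$ converges with all moments to its law under $P$.

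Because the cause is odd, $\mathbb E_{\mathbf i}T^2$ and $\mathbb E_{\mathbf i}[TS]$ are even functions of $\mathbf i$. Differentiating the Gaussian density and using Cauchy–Schwarz bounds their second derivatives by $Ce^{C|\mathbf i|^2}$. They thus differ from their respective means, $1$ and $0$, by $O(h)=O(1/N)$ in every $L^p$. Put

$$R_0=\frac1{\sqrt N}\sum_j(T_j^2-1),\qquad R_1=\frac1{\sqrt N}\sum_jT_j,\qquad R_2=\frac1{\sqrt N}\sum_jT_jS_j.$$

By the Marcinkiewicz–Zygmund inequality given $\mathbf i$, these are bounded in every $L^p$. Their second moments tend to $\operatorname{Var}T^2$, $\operatorname{Var}T$ and $\operatorname{Var}(TS)$ under $P$.

With $\bar S$ and $\hat v$ the batch mean and variance of $\mathbf S$,

$$|\Pi\mathbf T|^2=R_1^2+(R_2-\bar SR_1)^2/\hat v,\qquad \sqrt N(A-1)=R_0-N^{-1/2}|\Pi\mathbf T|^2.$$

Both are bounded in every $L^p$, since $N\hat v\sim\chi^2_{N-1}$. In particular, $\mathbb P(A<1/2)=O(N^{-4})$. We have

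$$NB=\mathbb E|\Pi\mathbf T|^2+N\,\mathbb E\ell(A),$$

and $|\ell(x)-\frac12(x-1)^2|\le C|x-1|^3$ for $x\ge1/2$. By Cauchy–Schwarz on $\{A<1/2\}$, $NB$ tends to (B.4) provided that $\mathbb E(\log_-A)^2=O(\log^2N)$. Here $\log_-$ is the negative part of the logarithm.

To arrange this, let $\mathbf Z$ be the batch values of $g_N$. By orthogonal projection, for each batch there is $\delta_0$ such that

$$|M(\mathbf Z+\delta\mathbf V)|\ge|\delta-\delta_0|\,|M\mathbf V|\quad\text{for all }\delta.$$

The average of $(\log_-|\delta-\delta_0|)^2$ over $\delta\in(0,N^{-2})$ is $O(\log^2N)$, uniformly in $\delta_0$. Also $|M\mathbf V|^2\sim(1-\nu)\chi^2_{N-2}$, and $A\ge c|M(\mathbf Z+\delta\mathbf V)|^2/N$. By Fubini's theorem, some $\delta_N$ gives the required bound. $\blacksquare$

*Proof of Theorem 4.3.* App. B.4 shows, without using this subsection, that $\min\mathcal F_\lambda$ is negative and is attained by an odd function of $V$ of at most linear growth. Lemma B.3 gives $\limsup\inf_g\mathcal E_N(g)\le\min\mathcal F_\lambda$. The laws associated with a normalized near-optimal sequence are tight. Applying Lemma B.2 to their convergent subsequences proves the theorem. $\blacksquare$

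### B.4 Phase Diagram (Theorem 4.4)

**Step 1: Change of variables.** Define $Q$ by the first equation in (4.1), and put

$$u=\frac{\nu(1-\nu)\rho^2}{1-\nu\rho^2},\qquad t=\nu-u=\frac{\varepsilon^2}{\sigma^2+\varepsilon^2}.$$

The map $\rho\mapsto u$ is an increasing bijection from $[0,1]$ to $[0,\nu]$, and $J=\sigma^2t^2/(1-t)$. The conditions $\mathbb EZ^2=1$ and $\mathbb E[ZV]=\rho$ become

$$\mathbb EQ^2=1-u,\qquad \mathbb E[QV]=\sigma\sqrt u. \tag{B.5}$$

The whitened pair is $T=Q-\sqrt u\,W$ and $S=\sqrt\nu\,V+\sqrt{1-\nu}\,W$. Averaging $(T^2+S^2)^2$ over $W$ gives

$$\operatorname{Kurt}(Z,Y)-8=\mathbb E[Q^4+2\nu V^2Q^2]-3-2\nu+(2+6\nu)u-3u^2.$$

Let $G(u)$ be the infimum of $\mathbb E[Q^4+2\nu V^2Q^2]$ subject to (B.5). Step 2 shows that an odd function of $V$ attains it, so the condition $\mathbb EZ=0$ costs nothing. It remains to minimize

$$H_\lambda(u)=G(u)-3-2\nu+(2+6\nu)u-3u^2+\frac{2\lambda\sigma^2t^2}{1-t}. \tag{B.6}$$

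**Step 2: The inner problem.** For $b,x\ge0$, let $\psi_{a,b}(x)$ be the largest real root of $y^3+(a+\nu x^2)y=bx$. It is the unique minimizer over $y\ge0$ of

$$y^4+2(a+\nu x^2)y^2-4bxy,$$

which is strictly convex in $y^2$. The function $\psi$ is jointly continuous and is bounded in $x$. It decreases in $a$, strictly where it is positive, and it increases strictly in $b$ for $x>0$.

Consider the pointwise minimizers of $q^4+2(a+\nu v^2)q^2-4bvq$ over $q\in\mathbb R$. For $b>0$ and $v\ne0$, the only one is $\operatorname{sgn}(v)\psi_{a,b}(|v|)$. For $b=0$, they are $\pm\sqrt{(-a-\nu v^2)_+}$. If some pointwise minimizer $Q$ satisfies (B.5), then it attains $G(u)$, and every other solution is almost surely a pointwise minimizer too. We now find such $(a,b)$ for each $u<\nu$.

For $b\ge0$, there is a unique $a(b)$ such that $\psi=\psi_{a(b),b}(|V|)$ satisfies

$$\mathbb E\psi^2+\sigma^{-2}\big(\mathbb E[|V|\psi]\big)^2=1. \tag{B.7}$$

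Indeed, as $a$ increases, the left side decreases continuously from $\infty$ to $0$, strictly while positive. The function $a(b)$ is continuous and strictly increasing, with $a(0)<0$. The choice $Q=\operatorname{sgn}(V)\psi$ satisfies (B.5) for

$$u(b)=\sigma^{-2}\big(\mathbb E[|V|\psi]\big)^2.$$

Since $\psi$ is bounded and nonzero, Cauchy–Schwarz is strict, and $0<u(b)<\nu$.

As $b\to\infty$, we must have $a(b)\to\infty$ with $b/a(b)$ bounded. Otherwise $\psi\to\infty$ pointwise along a subsequence, contrary to (B.7). Now use $\psi=b|V|/(a+\nu V^2+\psi^2)$ and dominated convergence in (B.7). This gives $\psi\to\sqrt{1-\nu}\,|V|$ in $L^4$, and $u(b)\to\nu$.

The map $b\mapsto u(b)$ is injective. If $u(b)=u(b')$ with $b'>b$, uniqueness of the solution for $b'$ makes the two functions $\psi$ equal. Subtracting their cubics gives $(a(b')-a(b))\psi(x)=(b'-b)x$, which contradicts boundedness. Thus $u(b)$ increases continuously from $u_1:=u(0)$ to $\nu$. Let $u_2\in(u_1,\nu)$ be its value at the zero of $a(b)$.

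For $0\le u\le u_1$, take $b=0$ and define $a<0$ by $\mathbb E(-a-\nu V^2)_+=1-u$. Then $a\le a(0)$, so $\mathbb E[|V|\psi_{a,0}(|V|)]\ge\sigma\sqrt u$. By the intermediate value theorem,

$$Q=\operatorname{sgn}(V)\operatorname{sgn}(|V|-v_0)\,\psi_{a,0}(|V|)$$

satisfies (B.5) for some $v_0\ge0$. At $u=\nu$, the only feasible choice is $Q=\sqrt{1-\nu}\,V$.

These formulas show that $G$ is continuous on $[0,\nu]$, so $H_\lambda$ has a minimizer. The multipliers are continuous on $[0,\nu)$, with

$$a<0=b\ \text{ on }[0,u_1],\qquad a<0<b\ \text{ on }(u_1,u_2),\qquad a,b>0\ \text{ on }(u_2,\nu).$$

Pointwise optimality at $u$ gives $G(u')\ge G(u)+2a(u'-u)+4b\sigma(\sqrt{u'}-\sqrt u)$. Exchanging $u$ and $u'$ and letting $u'\to u$ yields

$$G'(u)=2a+2b\sigma/\sqrt u,\qquad 0<u<\nu. \tag{B.8}$$

**Step 3: Small $\lambda$.** Let $y_0=(c-\nu V^2)_+$ have mean one. Then $c\le1+\nu$ and $G(0)=2c-\mathbb Ey_0^2$. For $y=Q^2$,

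$$y^2-2(c-\nu V^2)y\ge(y-y_0)^2-y_0^2.$$

Taking expectations gives $G(u)\ge G(0)-2cu+u^2$. Consequently,

$$H_0(u)-H_0(0)\ge4\nu u-2u^2=2(\nu^2-t^2).$$

We also have $\frac{\nu^2}{1-\nu}-\frac{t^2}{1-t}\le\frac{\nu^2-t^2}{(1-\nu)^2}$. Since $\sigma^2=(1-\nu)/\nu$,

$$H_\lambda(u)-H_\lambda(0)\ge2(\nu^2-t^2)\Big(1-\frac\lambda{\nu(1-\nu)}\Big).$$

So $u=0$ is the only minimizer when $\lambda<\nu(1-\nu)$.

**Step 4: Intermediate $\lambda$.** By (B.6), $H_\lambda'(u)-G'(u)$ has the sign of $\Lambda(u)-\lambda$, where

$$\Lambda(u)=\frac1{\sigma^2}\cdot\frac{1+3t}t\cdot\frac{(1-t)^2}{2-t}.$$

The last two factors decrease in $t$, so $\Lambda$ increases strictly in $u$. By (B.8), $G'$ is negative on $(0,u_1]$ and positive on $[u_2,\nu)$. For $\lambda\in[\Lambda(u_1),\Lambda(u_2)]$, the same is true of $H_\lambda'$. On this nondegenerate interval of $\lambda$, all minimizers lie in $(u_1,u_2)$.

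**Step 5: Large $\lambda$.** Write $Q=mV+D$ with $m=\sigma\sqrt u$. Then $\mathbb E[DV]=0$ and $\mathbb ED^2=t/\nu$. Convexity in $Q$ gives

$$\mathbb E[Q^4+2\nu V^2Q^2]\ge3m^4+6\nu m^2+4m(m^2+\nu)\,\mathbb E[(V^3-3V)D].$$

The last expectation is at least $-\sqrt{6t/\nu}$. Taking $D$ to be a negative multiple of $V^3-3V$ attains the resulting bound up to $O(\varepsilon^2)$. Since $m^2=1-\nu+O(\varepsilon^2)$ and $t/\nu=\varepsilon^2/(1-\nu)+O(\varepsilon^4)$,

$$H_\lambda(u)=2\lambda J(\varepsilon)-4\sqrt6\,\varepsilon+O(\varepsilon^2),$$

with a remainder that does not depend on $\lambda$.

Thus $\min H_\lambda<0=H_\lambda(\nu)$, and every minimizer has $\varepsilon>0$. A minimizer also satisfies $\lambda J(\varepsilon)\le C\varepsilon$, so $x=\lambda^{1/3}\varepsilon$ is bounded. As $\lambda\to\infty$, the function $\lambda^{1/3}H_\lambda$ converges locally uniformly in $x$ to $2x^4/\sigma^2-4\sqrt6\,x$. The unique minimizer of this limit has $x^3=\sqrt{3/2}\,\sigma^2$.

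**Step 6: The thresholds.** Let $u$ and $u'$ minimize $H_\lambda$ and $H_{\lambda'}$, with $\lambda<\lambda'$. Adding the two optimality inequalities gives $u\le u'$, because $J$ decreases strictly in $u$.

Define $\lambda_0,\lambda_1,\lambda_2$ as the suprema of those $\lambda$ for which some minimizer satisfies $u=0$, $u\le u_1$ and $u<u_2$, respectively. Steps 3–5 give the stated inequalities between them. Monotonicity places all minimizers in the corresponding ranges of Step 2. For $\lambda>\lambda_2$, the value $u_2$ is excluded: it would be optimal on an interval of parameters, whereas $H_\lambda'(u_2)$ vanishes for at most one $\lambda$.

If $b=0$, the objective depends only on $Q^2$ and $u$, which gives the freedom of sign. If $a<0<b$, then

$$|Z|=\nu\rho|V|+\sqrt{1-\nu\rho^2}\,\psi_{a,b}(|V|)\quad\text{almost surely}.$$

The right side is continuous and positive in $|V|\in[0,\infty)$, since $\psi_{a,b}(0)=\sqrt{-a}$, and it tends to infinity. It is therefore bounded away from zero. If $a>0$, the cubic has a unique real root. This root is simple and hence analytic in $V$. $\blacksquare$

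### B.5 Regularized Causes (Proposition 4.5)

We have $NA\le\sum_j(T_j-\bar T)^2$, where $\bar T$ is the batch mean. Thus $\mathbb EA\le(N-1)/N$. Jensen's inequality and (A.2) give, for every $g$ and $h$,

$$B-B_*\ge-\log\frac{N-1}{N-3}. \tag{B.9}$$

**Upper bound.** Compare a near-optimal sequence with $g_*$. This gives $\limsup\mathcal E_N(g_N)\le0$ and, by (B.9), $\mathcal L_{\rm norm}(g_N)\to0$. By Lemma B.2, $Z^2$ is uniformly integrable and every limit law has $\mathcal F_\lambda\le0$.

Apply (A.1) to $Z$ and to $[Z^2]_K$, and let $K\to\infty$. We obtain $\mathbb E_{\mathbf i}Z\to0$ and $\operatorname{Var}_{\mathbf i}Z\to1$ in probability. Together with $\mathcal L_{\rm norm}\to0$, this shows that $Z$ converges in law to $\mathcal N(0,1)$.

Under a limit law, another whitening of $(Z,Y)$ is $(Z,R)$, with

$$R=\frac{V-\rho Z+\sigma W}{\sqrt{\sigma^2+\varepsilon^2}}.$$

With $t$ as in App. B.4, we have $\mathbb EZ^4=3$, $\mathbb E[Z^2R^2]\ge1-t$ and $\mathbb ER^4\ge3-2t^2$. Hence

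$$0\ge\mathcal F_\lambda\ge2\lambda t\varepsilon^2-2t-2t^2\ge2t(\lambda\varepsilon^2-2),$$

which gives $\lambda\varepsilon^2\le2$.

**Lower bound.** If $\varepsilon(g_N)\to0$ along a subsequence, Lemma B.2 gives $\liminf\mathcal E_N(g_N)\ge0$ there. It therefore suffices to construct causes with

$$\limsup\big(\mathcal E_N+4N\eta\mathcal L_{\rm norm}\big)<0. \tag{B.10}$$

*A perturbed Gaussian law.* Let $\chi:\mathbb R\to[0,1]$ be an even, smooth, compactly supported cutoff. Put

$$\mu=\int z^2\chi(z)\phi(z)\,dz,\qquad \zeta=\int|z|\,|\chi(z)-\mu|\,\phi(z)\,dz.$$

As $\chi\uparrow1$, we have $\mu\to1$ and $\zeta\to0$. Fix $\chi$ with $\mu\ge1/2$ and $2\eta\lambda\zeta\le\nu$. Let $q$ be an even, smooth, compactly supported probability density. For small $\varepsilon>0$ and $\rho=\sqrt{1-\varepsilon^2}$, define

$$\Psi(v,z)=\frac{z\chi(z)\phi(z)}\varepsilon\,q\Big(\frac{v-\rho z}\varepsilon\Big),\qquad p(v,z)=\frac{\phi(z)}\varepsilon\,\phi\Big(\frac{v-\rho z}\varepsilon\Big)+\kappa\,\partial_z\partial_v^2\Psi.$$

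On the support of $\Psi$, the Gaussian term is at least a constant times $\varepsilon^{-1}$, and $\partial_z\partial_v^2\Psi=O(\varepsilon^{-4})$. So $p\ge0$ for $\kappa=c\varepsilon^3$, with $c>0$ independent of $\varepsilon$. Integration by parts shows that $p$ has standard normal marginals and correlation $\rho$. It is also centrally symmetric.

Write $r^2=\sigma^2+\varepsilon^2$. Applying $\partial_z\partial_v^2$ to the $W$-average of $(z^2+R^2)^2$ gives $8z/r^2-24\rho(v-\rho z)/r^4$. The second term integrates to zero against $\Psi$, because $q$ is even. Three integrations by parts therefore yield

$$\mathcal F_\lambda(p)=\frac{2\lambda\varepsilon^4-8\kappa\mu}{r^2}\le\frac{2\lambda\varepsilon^4}{\sigma^2}-4\nu\kappa. \tag{B.11}$$

*Its regularizer.* Fix $\varepsilon$, and draw a randomized cause from $p(z\mid v)$. When $i_1=\theta$, its distribution function is

$$\Phi(z-\rho\theta)+\kappa\theta^2\int e^{\theta v-\theta^2/2}\,\Psi(v,z)\,dv=\Phi(z-\rho\theta)+\kappa\theta^2z\chi(z)\phi(z)+O(|\theta|^3)$$

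as $\theta\to0$, with the remainder supported in a fixed compact set. Its mean is $\rho\theta+O(|\theta|^3)$ and its variance is $1-2\kappa\mu\theta^2+O(|\theta|^3)$. After standardization, its distribution function differs from $\Phi$ by $\kappa\theta^2z(\chi(z)-\mu)\phi(z)$, up to $O(|\theta|^3)$ in $L^1$.

The $L^1$ distance between any two standardized distribution functions is at most $2$. The regularizer of the randomized cause is thus $h\kappa\zeta+O(h^{3/2})$.

*A deterministic version.* Partition $(0,\infty)$ into intervals $I$ of length $1/k$. On each one, let $g^{(k)}$ be the increasing map that transports the density $\phi\mathbf 1_I$ to the density $\int_Ip(v,\cdot)\,dv$. Extend $g^{(k)}$ oddly. Then $g^{(k)}(U_1)$ is standard normal, and $(U_1,g^{(k)}(U_1))$ converges in law to $p$.

Both marginals are Gaussian, so reweighting by $e^{\theta v-\theta^2/2}$ preserves convergence in law and of second moments. For fixed $h$, dominated convergence shows that $\mathcal L_{\rm norm}(g^{(k)})$ tends to the randomized value. Choose $k_N\to\infty$ so that the difference is at most $N^{-2}$, and apply Lemma B.3 to $g^{(k_N)}(\xi_1)$.

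The perturbation $\delta_NV$ changes the regularizer by $O(N^{-2})$. Indeed, for $|\theta|\le1$, the law of $V$ dominates a fixed multiple of $\mathcal N(0,1)$ on $[-2,2]$. The conditional variance of $g^{(k)}(V)$ is then bounded below uniformly in $k$, so the standardized cause moves by $O(\delta_N)$ in $L^2$. The event $|i_1|>1$ has probability $O(h^2)$.

By (B.11), the left side of (B.10) is at most

$$\frac{2\lambda\varepsilon^4}{\sigma^2}-4\nu\kappa+4\eta\lambda\kappa\zeta\le\frac{2\lambda\varepsilon^4}{\sigma^2}-2\nu c\,\varepsilon^3.$$

This is negative for small $\varepsilon$. $\blacksquare$

### B.6 Threshold (Theorem 4.2)

Part (a) follows from Proposition 3.1 and (B.9).

Since $\mathcal L_{\rm norm}(g_*)=0$, a near-optimal sequence satisfies (a) with $\delta=o(1/N)$. Thus $J(\varepsilon(g_N))=O(1/(Nh))$, which proves sufficiency in (b).

If $Nh\not\to\infty$, pass to a subsequence with $Nh\to\lambda<\infty$. Along it, the error stays away from zero. This follows from Theorems 4.3 and 4.4 when $\eta=0$, and from Proposition 4.5 when $\eta>0$. $\blacksquare$

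### B.7 Two Episodes Suffice (Proposition 4.6)

Conditional independence gives $\mathcal L_{\rm pair}=\mathbb E|\mathbb E_{\mathbf i}\mathbf m|^2$. This vanishes exactly when $(e_0,e_1)$ has zero mean and identity covariance under almost every intervention, which is the condition $\mathcal L_{\rm cons}=0$.

Let $x=\sqrt{\mathcal L_{\rm pair}}\le0.1$, and let $C$ be the average conditional covariance matrix of $(e_0,e_1)$. Then

$$C_{00},C_{11}\ge1-x-x^2\ge0.89,\qquad |C_{01}|\le x+x^2/2\le1.05\,x.$$

Moreover, $\bar s^2=s^2C_{11}$, $\bar r^2\le r^2(C_{00}+x^2)$ and $\det\bar\Sigma=r^2s^2\det C$. By Proposition 3.1,

$$1+hJ(\varepsilon)\le e^\Delta\le\frac{1+x^2/C_{00}}{1-C_{01}^2/(C_{00}C_{11})}\le\frac{1+x^2/0.89}{1-1.4\,x^2}\le1+3x^2.\qquad\blacksquare$$
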